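# The Limit of Step Scaling: A Tight $T^{-1/3}$ Barrier for Muon with Fading Momentum and Exact Polar Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

For star-convex objectives on $n\times n$ matrices, with spectral-norm smoothness and bounded Frobenius variance, Muon is known to reach error $\widetilde O(T^{-1/3})$ from $T$ stochastic gradients. We show that no rule for scaling its steps improves this exponent once $n\gtrsim T^{1/3}$. The bound covers methods that start at the origin and form their iterates as linear combinations of exact polar factors of a fading momentum, such as an exponential average or Nesterov momentum. The coefficients may depend on the objective and on future noise. A single convex instance defeats all such methods, and the bound is tight up to a numerical constant. The obstruction is not statistical: stochastic gradient descent attains $O(T^{-1/2})$ on the same class when $n\lesssim T^{1/2}$. For large enough $n$, we also determine, up to logarithms, the best guarantee with a given noiseless rate that these methods can offer when the distance to a minimizer and the noise level are unknown. It improves the bound of Distance-Free Muon by a factor of up to $T^{1/12}$.

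## 1 Introduction

Muon moves along the polar factor of an average of stochastic gradients (Jordan et al., 2024). Consider an $L$-smooth star-convex objective with a minimizer at spectral distance at most $D$. Let $\sigma^2$ bound the Frobenius variance, and put $\nu=\sqrt n\,\sigma$. Kovalev (2025) obtains the rate $\widetilde O(T^{-1/3})$ with a radius tuned to $D$. Distance-Free Muon (Anonymous, 2026, Theorem 3.1) learns the radius, needs neither $D$ nor $\nu$, and guarantees

$$
\mathbb E[f(X_{T+1})-f(X^\star)]=\widetilde O\left(\frac{LD^2+D\nu}{T^{1/3}}+\frac{\nu^2}{LT^{2/3}}\right).\tag{1}
$$

The statistical rate for this class is $D\nu/\sqrt T$, so (1) appears to leave room for a better learner. This raises the question:

> *If Muon's directions are kept, how much can any rule for scaling them gain?*

**Why the geometry matters.** One could try to make Muon slow by designing an unfavorable norm. We keep the spectral norm and the Frobenius noise model. Faster algorithms exist in this setting, so the argument cannot rest on a shortage of information. It must identify something that polar factors fail to express.

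**An entry cannot outrun its background.** On diagonal matrices, a polar step moves every entry with nonzero momentum at the same speed. While a block of entries moves up, no other entry can rise relative to that block. Our objective requires a long alternating sequence of relative rises and falls, and each one has to wait for the block to reverse. A small amount of noise along the identity makes reversals rare.

**Contributions.** Rates written only in terms of $T$ treat $L,D,\nu$ as fixed.

1. **A tight lower bound for every scale rule.** We consider methods with exact polar factors and fading momentum, initialized and centered at the origin (Definition 2.4). Put $\kappa=(L^2D^2T/\nu^2)^{1/3}$. If $1\le\kappa\le\min\{n/2,T\}$, their optimal worst-case error is
$$\Theta\big((LD^4\nu^2/T)^{1/3}\big).$$
The hard objective is convex, and the bound has no logarithmic factor.

2. **A separation from SGD under Muon's assumptions.** For fixed $n$ and small target error, every such method needs $\Omega(n)$ times as many samples as SGD in the worst case. For $T^{1/3}\lesssim n\lesssim T^{1/2}$, their errors are $\Omega(T^{-1/3})$ and $O(T^{-1/2})$, respectively.

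3. **The optimal distance-free guarantee.** Suppose $D$ and $\nu$ are unknown and the noiseless error must be at most $aLD^2$. For $16\le1/a\le n/2$ and $1/a\lesssim T/\log T$, the best guarantee in the class is, up to logarithms,
$$\Psi_a(D,\nu)=aLD^2+\left(\frac{LD^4\nu^2}{T}\right)^{1/3}+\frac{\nu^2}{aLT}.\tag{2}$$
Thus $D\nu$ in (1) can be replaced by $(LD^2)^{1/3}(D\nu)^{2/3}$. At that noiseless rate, the class admits no further polynomial improvement.

Table 1: Expected suboptimality under Assumptions 2.1–2.3.

| Method | Uses $D,\nu$ | Matrix size | Bound |
|---|---|---|---|
| Muon with weight decay (Kovalev, 2025) | Yes | Any | $\widetilde O(T^{-1/3})$ |
| Distance-Free Muon (Anonymous, 2026) | No | Any | (1) |
| Algorithm 1 | No | Any | $\widetilde O(\Psi_a)$ |
| **Every method in Definition 2.4** | May use $f$ itself | $n\gtrsim T^{1/3}$ | $\Omega(T^{-1/3})$ |
| SGD (standard) | Yes | $n\lesssim T^{1/2}$ | $O(T^{-1/2})$ |

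## 2 Problem Setup and Method Class

We minimize a differentiable function $f:\mathbb R^{n\times n}\to\mathbb R$. The spectral, nuclear, and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$, and $\|\cdot\|_F$. For a compact SVD $M=U\Sigma V^\top$, the Muon direction is $s(M)=-UV^\top$, with $s(0)=0$. It minimizes $\langle M,\cdot\rangle$ over the spectral unit ball.

**Assumption 2.1 (Spectral smoothness).** For all $X,Y$, we have $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|$.

**Assumption 2.2 (Stochastic oracle).** The seeds $\xi_1,\xi_2,\dots$ are independent and identically distributed. For every $X$,
$$\mathbb E\,g(X;\xi)=\nabla f(X),\qquad n\,\mathbb E\|g(X;\xi)-\nabla f(X)\|_F^2\le\nu^2.$$

Since $\|G\|_*\le\sqrt n\|G\|_F$, our $\nu$ is the quantity denoted $s_\sigma$ by Anonymous (2026).

**Assumption 2.3 (Star-convexity).** Some minimizer $X^\star$ has $\|X^\star\|\le D$ and satisfies $f(X)-f(X^\star)\le\langle\nabla f(X),X-X^\star\rangle$ for all $X$.

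Let $\mathcal P_n(L,D,\nu)$ be the set of pairs $(f,g)$ satisfying these assumptions. Write $\Delta(X)=f(X)-f(X^\star)$.

**Definition 2.4 (Scaled Muon method).** Start at $X_1=0$. In round $k=1,\dots,T$, observe $G_k=g(X_k;\xi_k)$ and choose
$$M_k=\sum_{i\le k}w_{k,i}G_i,\qquad X_{k+1}\in\operatorname{span}\{s(M_1),\dots,s(M_k)\},$$
where $w_k$ is a probability vector. The momentum must be *fading*. This means that for each $k\ge2$, either $w_k=(w_{k-1},0)$, or there is $\theta_k\in[0,1)$ with
$$w_{k,i}\le\theta_kw_{k-1,i}\qquad\text{for all }i<k.$$
The output is $X_{T+1}$.

**Momentum rules in the class.** Fading says that each update of the momentum reduces the share of every older gradient still present. With $M_1=m_1=G_1$, the two main examples are
$$M_k=(1-\alpha_k)M_{k-1}+\alpha_kG_k,\qquad\alpha_k\in[0,1],\tag{3}$$
$$m_k=(1-\alpha)m_{k-1}+\alpha G_k,\qquad M_k=(1-\alpha)m_k+\alpha G_k,\qquad\alpha\in(0,1].\tag{4}$$
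Rule (3) includes minibatching and restarts. Because $s$ ignores positive factors, it also includes exponential averages of norm-clipped gradients. Rule (4) is Nesterov momentum.

**Scale rules in the class.** The span condition allows steps of either sign, weight decay, line search, delayed directions, iterate averaging, and extrapolation. Distance-Free Muon with reference point $c=x_0$ belongs to the class after translation, with momentum (4). In Theorem 3.1, the weights and span coefficients may be arbitrary random variables, including functions of $f$ and of future seeds.

## 3 A Lower Bound for Every Scale Rule

### 3.1 From sign changes to progress

Fix $K\le n/2$. For $j\le K$, define the diagonal matrix $H_j$ by
$$\langle H_j,X\rangle=X_{jj}-\frac1{n-j}\sum_{i>j}X_{ii}.$$
Our objective has the form
$$f(X)=\frac{\gamma D}{2K}\,\Phi(u(X)),\qquad u_j(X)=\frac{2K}{D}(-1)^j\langle H_j,X\rangle.\tag{5}$$
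Here $\gamma>0$ sets the slope, and $\Phi$ is a smooth convex chain. It is small only after all $K$ arguments have moved, and its gradient exposes them one at a time. Link $j$ asks the $j$th diagonal entry to move relative to the later entries: down if $j$ is odd, and up if $j$ is even.

The unexposed entries share one momentum value $\mu_k$. If $\mu_k>0$, they all move down at full speed, which blocks an odd link. If $\mu_k<0$, an even link is blocked. The blocked argument is exactly zero on every direction generated so far, so no choice of coefficients can change it. Completing the chain therefore takes about $K$ sign changes of $\mu_k$.

The gradient on the unexposed entries is only $O(\gamma/n)$ per entry. A multiple of the identity of that size can keep it positive. The oracle adds such a multiple on most calls and restores unbiasedness on a fraction $q$ of them. This costs $\nu^2\asymp\gamma^2/q$ and allows only $O(qT)$ sign changes on average.

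### 3.2 Lower bound and tightness

**Theorem 3.1 (Lower bound for scaled Muon methods).** *Let $L,D,\nu>0$, and let $n,T,K$ be integers with $1\le K\le\min\{n/2,T\}$. There is a convex instance in $\mathcal P_n(L,D,\nu)$ on which every scaled Muon method satisfies*
$$\mathbb E\,\Delta(X_{T+1})\ge\frac1{320}\min\left\{\frac{LD^2}{K},\ D\nu\sqrt{\frac KT}\right\}.\tag{6}$$
*For momentum (3) or (4), the same bound holds on an instance whose noise does not depend on the query point.*

In the last case, each stochastic gradient is the gradient of a convex $L$-smooth sample loss. Smoothness of the individual losses therefore does not remove the barrier.

**Corollary 3.2 (Exact order).** *Let $\kappa=(L^2D^2T/\nu^2)^{1/3}$, and suppose $1\le\kappa\le\min\{n/2,T\}$. Every scaled Muon method has worst-case expected error at least*
$$\frac1{500}\left(\frac{LD^4\nu^2}{T}\right)^{1/3}$$
*on $\mathcal P_n(L,D,\nu)$. A scaled Muon method given $L,D,\nu,T$ has expected error at most $37(LD^4\nu^2/T)^{1/3}$.*

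**From the chain length to the exponent.** Smoothness limits the slope to $\gamma\lesssim LD/K$. Keeping the number of sign changes below $K$ limits it to $\gamma\lesssim\nu\sqrt{K/T}$. The error is of order $\gamma D$, and the two limits meet at $K=\kappa$. Appendix B proves the lower bounds.

### 3.3 Comparison with other directions

The next two bounds use standard arguments. We include them to show that the barrier comes from the directions.

**Proposition 3.3 (Methods outside the class).** *On $\mathcal P_n(L,D,\nu)$ with known positive parameters, the following hold.*

1. *SGD with a suitable constant stepsize and a uniformly sampled iterate has expected error at most $2nLD^2/T+2D\nu/\sqrt T$.*
2. *Let $Z_k$ be the matrix $-\eta\sum_{i\le k}iG_i$ with its singular values clipped at $D$, where $\eta=nD/(\nu T^{3/2})$. The update $X_{k+1}=\frac{k-1}{k+1}X_k+\frac2{k+1}Z_k$ satisfies*
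$$\mathbb E\,\Delta(X_{T+1})\le\frac{8LD^2}{T}+\frac{2D\nu}{\sqrt T}.$$

For fixed $n\ge2$ and large $T$, take $K=\lfloor n/2\rfloor$ in (6). The error is then $\Omega(D\nu\sqrt{n/T})$, which gives the factor-$n$ gap in sample complexity relative to SGD. The second method uses momentum of type (3) and weight decay. It leaves Definition 2.4 only by clipping singular values instead of equalizing them.

## 4 Extension to Unknown Distance and Noise

We now withhold $D$ and $\nu$. A parameter $a\in(0,1]$ sets the desired noiseless rate. The algorithm tries several batch sizes and compares the results by integrating stochastic gradients along segments.

**Algorithm 1** Validated distance-free Muon

**Require:** $L$, $T$, $a$

1. Set $J=1+\lfloor\log_2(1/a)\rfloor$ and $B=\lfloor T/(2J)\rfloor$.
2. For each $K\in\{1,2,4,\dots,2^{J-1}\}$:
   - Set $X_1=0$. For $k=1,\dots,K$, average $\lfloor B/K\rfloor$ fresh gradients at $X_k$ to obtain $\bar G_k$, and set
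   $$Z_k=\frac{k\|\bar G_k\|_*}{16L}\,s(\bar G_k),\qquad X_{k+1}=\frac{k-1}{k+1}X_k+\frac2{k+1}Z_k.\tag{7}$$
   - Set $Y_K=X_{K+1}$. With $B$ fresh seeds, compute
   $$S_K=\frac1B\sum_{t=1}^B\big\langle g(tY_K/B;\xi_t),Y_K\big\rangle+aL\|Y_K\|^2.$$
3. Return a candidate $\widehat Y=Y_K$ with the smallest score $S_K$.

The algorithm makes at most $T$ oracle calls. It is a scaled Muon method with momentum (3), where $\alpha_k=0$ during scoring.

**Theorem 4.1 (Distance-free upper bound).** *If $B\ge1/a$, then for all $D,\nu\ge0$ and every instance in $\mathcal P_n(L,D,\nu)$,*
$$\mathbb E\,\Delta(\widehat Y)\le72aLD^2+74\left(\frac{LD^4\nu^2}{B}\right)^{1/3}+\frac{(J+2)\nu^2}{aLB}=\widetilde O\big(\Psi_a(D,\nu)\big).$$

**Theorem 4.2 (Matching lower bound).** *Let $16\le1/a\le\min\{n/2,T\}$. Consider a scaled Muon method whose choices depend only on $n,L,T,a$, the observed gradients, and independent randomness. Suppose its expected error on $\mathcal P_n(L,D,0)$ is at most $aLD^2$ for every $D$. Then, whenever $D>0$ and $\nu\ge a^{3/2}LD\sqrt T$, its worst-case expected error on $\mathcal P_n(L,D,\nu)$ is at least $\Psi_a(D,\nu)/2048$.*

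Below this noise threshold, $\Psi_a\le3aLD^2$, which is the prescribed noiseless guarantee up to a constant.

For $a=T^{-1/3}$, both theorems apply when $T\ge4096$ and $n\ge2T^{1/3}$. In that case,
$$\Psi_a(D,\nu)=\frac{LD^2+(LD^2)^{1/3}(D\nu)^{2/3}}{T^{1/3}}+\frac{\nu^2}{LT^{2/3}}.$$
Up to logarithms, this is never worse than (1). The gain is largest at $\nu=LD\,T^{1/4}$, where the bound falls from $LD^2T^{-1/12}$ to $LD^2T^{-1/6}$.

## 5 Related Work

**Upper bounds for Muon and conditional gradients.** The exponent $1/3$ appears for stochastic Frank–Wolfe with minibatches (Hazan & Luo, 2016) and with momentum (Mokhtari et al., 2020). Kovalev (2025) proves it for star-convex Muon, Qian & Richtárik (2026) allow inexact directions, and Anonymous (2026) removes the distance and noise inputs. Qian et al. (2025) obtain faster rates by variance reduction under mean-squared smoothness. Their estimator subtracts gradients evaluated on a common sample and lies outside Definition 2.4.

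**Lower bounds for sign and polar methods.** Karimireddy et al. (2019) use skewed noise and invariant subspaces to make signSGD fail. Both ideas are precursors of our construction. Parshakova et al. (2026) prove non-convergence of Muon on nonsmooth convex functions. For non-convex stationarity, Zhang & Lin (2026) and Hübler et al. (2026) show that Muon is optimal under their noise models, and Tao et al. (2026) separate it favorably from SGD. We study suboptimality on smooth convex functions. There, under Frobenius variance, Muon converges but no scale rule makes it optimal.

**Chain constructions.** Smoothed maxima of shifted affine functions are the standard hard instances in $\ell_\infty$ and spectral geometry (Guzmán & Nemirovski, 2015; Diakonikolas & Guzmán, 2020). We use a nested smoothing that avoids their logarithmic factor. The idea of slowing a chain with rare oracle responses is due to Arjevani et al. (2023), whose oracle hides the next coordinate. Doing so here would cost an extra factor $n$ in $\nu^2$. Our oracle leaves that coordinate visible and controls the background instead.

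**Adaptation.** The two-instance argument in Lemma D.1 follows the rare-event technique of Carmon & Hinder (2024), Attia & Koren (2024), and Khaled & Jin (2024); see also Dorn et al. (2026). Grid search with validation is also established (Attia & Koren, 2024; Lawrence et al., 2025). Update (7) is a generalized conditional gradient step (Bach, 2015). Proposition 3.3 uses the usual SGD analysis under one-point convexity (Gower et al., 2021) and anytime online-to-batch conversion (Cutkosky, 2019).

## 6 Conclusion and Limitations

For large matrices, the exponent $1/3$ is a property of Muon's directions under fading momentum. Learning the scale can remove inputs and improve the dependence on the noise level, and Section 4 quantifies how far. A better exponent requires leaving Definition 2.4 or strengthening the assumptions.

The proof uses exact polar factors and does not cover a fixed number of Newton–Schulz iterations. It also excludes injected perturbations, non-fading or signed momentum weights, and an initialization different from the weight-decay center. The hard noise is skewed, and we make no claim for Gaussian noise. For $n\ll\kappa$, we do not know whether the factor $\sqrt n$ in the error bound is sharp. Theorems 4.1 and 4.2 differ by logarithmic factors.

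## A Guide to the Supplement

Appendix B proves Theorem 3.1 and the lower bound in Corollary 3.2. Appendix C proves all upper bounds. Appendix D proves Theorem 4.2.

We use one external fact (Nesterov, 2018, Theorem 2.1.5). In any norm, if a differentiable convex function satisfies $f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\frac L2\|Y-X\|^2$ for all $X,Y$, then its gradient is $L$-Lipschitz into the dual norm.

## B Lower Bound: Construction and Proof

### B.1 A smooth convex chain

**Lemma B.1 (Chain function).** *For every $K\ge1$, there is a differentiable convex $\Phi:\mathbb R^K\to[0,\infty)$ with the following properties.*

1. *The vector $\lambda(u)=-\nabla\Phi(u)$ is nonnegative, and its entries sum to at most one.*
2. *$\Phi(u+v)\le\Phi(u)+\langle\nabla\Phi(u),v\rangle+\frac52\|v\|_\infty^2$ for all $u,v$.*
3. *$\Phi(u)=0$ if $u_j\ge2K$ for every $j$.*
4. *If $0\le p<K$ and $u_j=0$ for all $j>p$, then $\Phi(u)\ge K/2$ and $\lambda_j(u)=0$ for all $j>p+1$.*

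*Proof.* Let $\psi(t)=e^t$ for $t\le0$ and $\psi(t)=1+t$ for $t\ge0$. Define
$$V_K=K-u_K,\qquad V_j=V_{j+1}+\psi(r_j),\qquad r_j=2K-j-1-u_j-V_{j+1}\quad(j<K).$$
Let $h(0)=0$ and $h'(t)=\min\{1,\max\{t,0\}/K\}$. Set $\Phi=h(V_1)$.

The map $(y,z)\mapsto z+\psi(y-z)$ is convex and nondecreasing in both arguments. Hence each $V_j$ is convex, and so is $\Phi$.

*Property 1.* Put $\chi_j=\psi'(r_j)\in(0,1]$ for $j<K$, and $\chi_K=1$. The chain rule gives
$$-\partial_jV_1=\chi_j\prod_{i<j}(1-\chi_i).\tag{8}$$
These numbers are nonnegative and sum to one, and $0\le h'\le1$.

*Property 2.* Restrict all functions to a line with direction $v$, where $\|v\|_\infty\le1$. Dots denote derivatives along this line. We have $\dot V_K=-v_K$ and
$$\dot V_j=(1-\chi_j)\dot V_{j+1}-\chi_jv_j.$$
Thus $|\dot V_j|\le1$ and $|\dot r_j|\le2$. The functions $\chi_j$ and $\dot V_j$ are Lipschitz along the line. Since $\log\psi'(t)=\min\{t,0\}$ is 1-Lipschitz, $|\dot\chi_j|\le2\chi_j$ almost everywhere. Therefore, almost everywhere,
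$$\ddot V_j=(1-\chi_j)\ddot V_{j+1}+\dot\chi_j\dot r_j\le(1-\chi_j)\ddot V_{j+1}+4\chi_j.$$
Induction from $\ddot V_K=0$ gives $\ddot V_1\le4$. As $h'$ is 1-Lipschitz and takes values in $[0,1]$, we get $\ddot\Phi\le5$ almost everywhere. Integrate twice.

*Property 4.* If $u_j=0$ for $j>p$, backward induction gives $V_j=2K-j$ and $\chi_j=1$ for all $j>p$. By (8), $\lambda_j=0$ for $j>p+1$. Since $\psi>0$, we also have $V_1\ge V_{p+1}\ge K$. Hence $\Phi\ge h(K)=K/2$.

*Property 3.* The recursion gives $V_1(u+t\mathbf 1)=V_1(u)-t$. By (8), $V_1$ is nonincreasing in each coordinate. If every $u_j\ge2K$, then $V_1(u)\le V_1(0)-2K=-1$, so $\Phi(u)=0$. **Q.E.D.**

### B.2 The objective and the oracles

Set
$$q=\frac K{4T},\qquad\gamma=\min\left\{\frac{LD}{40K},\frac{\nu\sqrt q}6\right\},\qquad\tau=\frac{2\gamma}n,$$
and define $f$ by (5). Its gradient is the diagonal matrix
$$\nabla f(X)=-\gamma\sum_{j=1}^K(-1)^j\lambda_j(u(X))\,H_j.\tag{9}$$
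Let $b(X)=[\nabla f(X)]_{nn}$. For $\xi\sim\operatorname{Bernoulli}(q)$, define two oracles:
$$g(X;\xi)=\nabla f(X)+(1-\xi/q)\,(\tau-b(X))\,I,\tag{10}$$
$$g^{\rm add}(X;\xi)=\nabla f(X)+3\tau\,(1-\xi/q)\,I.\tag{11}$$

**Lemma B.2 (Admissibility).** *The function $f$ is convex with minimum zero, and $|b(X)|\le\tau$. Both $(f,g)$ and $(f,g^{\rm add})$ belong to $\mathcal P_n(L,D,\nu)$.*

*Proof.* Convexity holds because $u$ is linear. Since $\|H_j\|_*=2$, we have $\|u(X)\|_\infty\le4K\|X\|/D$. By property 2, $f$ is smooth with constant
$$\frac{\gamma D}{2K}\cdot5\cdot\left(\frac{4K}D\right)^2=\frac{40\gamma K}D\le L.$$

Let $X^\star$ be diagonal, with $X^\star_{jj}=(-1)^jD$ for $j\le K$ and all other entries zero. Then $\|X^\star\|=D$. Because $(-1)^j\sum_{j<i\le K}(-1)^i\in\{0,-1\}$, we have $u_j(X^\star)\ge2K$ for every $j$. Hence $f(X^\star)=0$.

Equation (9) and $n-j\ge n/2$ give $|b(X)|\le\tau$. Finally, $1-\xi/q$ has mean zero and second moment at most $1/q$. Both oracles are therefore unbiased, and $n$ times their Frobenius variance is at most $n^2(3\tau)^2/q=36\gamma^2/q\le\nu^2$. **Q.E.D.**

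### B.3 Progress requires a sign change

The arguments in this subsection hold for every realization of the seeds, weights, and coefficients. All gradients and momenta are diagonal, and
$$s(\operatorname{Diag}(m))=-\operatorname{Diag}(\operatorname{sign}m),\qquad\operatorname{sign}0=0.$$
Let $E_p$ be the space of diagonal matrices whose diagonal entries $p+1,\dots,n$ are all equal. These spaces increase with $p$, and $s$ maps each into itself. Moreover,
$$I\in E_0,\qquad H_j\in E_j,\qquad u_j=0\ \text{ on }E_p\ \text{ for }j>p.$$
Let $P_k$ be the smallest $p\ge0$ for which $s(M_1),\dots,s(M_k)\in E_p$, with $P_0=0$. Then $P_k\le K$ and $X_{k+1}\in E_{P_k}$. Write $\mu_k=[M_k]_{nn}$.

**Lemma B.3 (Blocking).** *Under either oracle, suppose $P_{k-1}=p<K$. Then $P_k\le p+1$, and equality requires $(-1)^{p+1}\mu_k\ge0$.*

*Proof.* Put $j=p+1$. The queries $X_1,\dots,X_k$ lie in $E_p$. By property 4, only $H_1,\dots,H_j$ appear in (9) at these points. Thus $G_1,\dots,G_k$ and $M_k$ lie in $E_j$, which gives $P_k\le j$.

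Each of $I,H_1,\dots,H_p$ has equal entries in diagonal positions $j$ and $n$. Hence, for $i\le k$,
$$(-1)^j\big([G_i]_{jj}-[G_i]_{nn}\big)=-\gamma\,\lambda_j(u(X_i))\left(1+\frac1{n-j}\right)\le0.$$
The momentum weights are nonnegative, so $(-1)^j[M_k]_{jj}\le(-1)^j\mu_k$. If the right side is negative, then $[M_k]_{jj}$ and $\mu_k$ have the same sign. In that case $s(M_k)\in E_p$ and $P_k=p$. **Q.E.D.**

**Lemma B.4 (Persistence of the background sign).** *Use oracle (10) with any fading momentum, or oracle (11) with momentum (3) or (4). If $\xi_1=0$, then $\mu_1>0$. If $k\ge2$, $\xi_k=0$, and $\mu_{k-1}\ge0$, then either $M_k=M_{k-1}$ or $\mu_k>0$.*

*Proof.* Under (10), we have $[G_i]_{nn}=\tau-d_i$, where $d_i=\xi_i(\tau-b(X_i))/q\ge0$. This proves the first claim. If $\xi_k=0$ and the weights are updated, then
$$\tau-\mu_k=\sum_{i<k}w_{k,i}d_i\le\theta_k(\tau-\mu_{k-1})\le\theta_k\tau<\tau.$$

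Under (11), $[G_i]_{nn}\le4\tau$ always, and $[G_i]_{nn}\ge2\tau$ when $\xi_i=0$. The first claim, and the second for rule (3), follow directly. For rule (4), eliminating $m_k$ gives
$$M_k=(1-\alpha)M_{k-1}+\alpha\big[(2-\alpha)G_k-(1-\alpha)G_{k-1}\big].$$
When $\xi_k=0$, the last diagonal entry of the bracket is at least $2\tau(2-\alpha)-4\tau(1-\alpha)=2\alpha\tau>0$. **Q.E.D.**

**Lemma B.5 (Two links per rare sample).** *In the setting of Lemma B.4, $P_T\le2\sum_{k=1}^T\xi_k$.*

*Proof.* For $1\le j\le P_T$, let $t_j$ be the first round with $P_{t_j}=j$, and put $t_0=0$. By Lemma B.3, these times exist, increase strictly, and satisfy $(-1)^j\mu_{t_j}\ge0$.

We claim that for each odd $j\le P_T$, some round $k\in(t_{j-1},t_j]$ has $\xi_k=1$. Suppose not.

If $j=1$, Lemma B.4 gives $\mu_{t_1}>0$, a contradiction. If $j\ge3$, then $\mu_{t_{j-1}}\ge0$. Repeated use of Lemma B.4 shows that either $M_{t_j}=M_{t_{j-1}}$ or $\mu_{t_j}>0$. The first case contradicts the increase of $P_k$ at $t_j$, and the second contradicts $\mu_{t_j}\le0$.

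The intervals are disjoint, so $\sum_k\xi_k\ge\lceil P_T/2\rceil$. **Q.E.D.**

### B.4 Proof of Theorem 3.1

Use oracle (10) for the first statement and oracle (11) for the second. Markov's inequality gives
$$\Pr\Big(2\sum_{k=1}^T\xi_k\ge K\Big)\le\frac{2qT}K=\frac12.$$
On the complementary event, Lemma B.5 gives $X_{T+1}\in E_{K-1}$. Property 4 then yields $\Delta(X_{T+1})\ge\gamma D/4$. Consequently,
$$\mathbb E\,\Delta(X_{T+1})\ge\frac{\gamma D}8=\min\left\{\frac{LD^2}{320K},\ \frac{D\nu}{96}\sqrt{\frac KT}\right\},$$
which implies (6). **Q.E.D.**

*Proof of the lower bound in Corollary 3.2.* The definition of $\kappa$ gives
$$\frac{LD^2}\kappa=D\nu\sqrt{\frac\kappa T}=\frac{\kappa^2\nu^2}{LT}=\left(\frac{LD^4\nu^2}T\right)^{1/3}.\tag{12}$$
Apply (6) with $K=\lfloor\kappa\rfloor\in[\kappa/2,\kappa]$, and use $320\sqrt2<500$. **Q.E.D.**

## C Proofs of the Upper Bounds

In this appendix, each query is fixed before its seed is drawn. All iterates have finite second moments, by induction from Assumptions 2.1 and 2.2.

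### C.1 Basic inequalities

Put $A_k=k(k+1)/2$.

**Lemma C.1 (Averaging).** *If $X_{k+1}=\frac{k-1}{k+1}X_k+\frac2{k+1}Z_k$ for $k=1,\dots,K$, then*
$$A_K\Delta(X_{K+1})\le\sum_{k=1}^K\Big(k\langle\nabla f(X_k),Z_k-X^\star\rangle+L\|Z_k-X_k\|^2\Big).$$

*Proof.* With $\beta=2/(k+1)$, smoothness and star-convexity give
$$\Delta(X_{k+1})\le(1-\beta)\Delta(X_k)+\beta\langle\nabla f(X_k),Z_k-X^\star\rangle+\frac{L\beta^2}2\|Z_k-X_k\|^2.$$
Multiply by $A_k$ and sum, using $A_k(1-\beta)=A_{k-1}$, $A_k\beta=k$, and $A_k\beta^2\le2$. **Q.E.D.**

**Lemma C.2 (One candidate).** *For integers $1\le K\le B$, recursion (7) satisfies*
$$\mathbb E\Big[\Delta(Y_K)+\frac LK\|Y_K\|^2\Big]\le\frac{18LD^2}K+\frac{K^2\nu^2}{LB}.$$

*Proof.* We have $X_{k+1}=A_k^{-1}\sum_{i\le k}iZ_i$. Convexity of the squared norm and $\sum_{k\ge i}A_k^{-1}=2/i$ give
$$\sum_{k=1}^K\|X_k\|^2\le2\sum_{k=1}^K\|Z_k\|^2,\qquad A_K\|Y_K\|^2\le K\sum_{k=1}^K\|Z_k\|^2.\tag{13}$$
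In particular, $\sum_k\|Z_k-X_k\|^2\le6\sum_k\|Z_k\|^2$.

The matrix $Z_k$ minimizes $k\langle\bar G_k,Z\rangle+8L\|Z\|^2$, so
$$k\langle\bar G_k,Z_k-X^\star\rangle\le8LD^2-8L\|Z_k\|^2.$$
Put $e_k=\|\bar G_k-\nabla f(X_k)\|_*$. Replacing $\bar G_k$ by the true gradient costs at most
$$ke_k(\|Z_k\|+D)\le L\|Z_k\|^2+LD^2+\frac{k^2e_k^2}{2L}.$$
Lemma C.1 now yields
$$A_K\Delta(Y_K)+L\sum_k\|Z_k\|^2\le9KLD^2+\frac1{2L}\sum_kk^2e_k^2.$$
Finally, $\mathbb Ee_k^2\le\nu^2/\lfloor B/K\rfloor\le2K\nu^2/B$ and $\sum_kk^2\le KA_K$. Take expectations, divide by $A_K$, and use (13). **Q.E.D.**

*Proof of the upper bound in Corollary 3.2.* Run (7) once with $B=T$ and $K=\lfloor\kappa\rfloor$. Lemma C.2 and (12) give the constant $36+1=37$. **Q.E.D.**

### C.2 Proof of Theorem 4.1

The algorithm does not use $D$ or $\nu$, so we may assume both are positive and obtain the remaining cases by taking limits.

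Let $\omega_K$ be the nuclear norm of the average noise in the $B$ scoring calls for $Y_K$. Then $\mathbb E\omega_K^2\le\nu^2/B$. The derivative of $t\mapsto f(tY_K)$ is $L\|Y_K\|^2$-Lipschitz. Comparing its Riemann sum with its integral, and using $1/B\le a$, gives
$$\Big|S_K-aL\|Y_K\|^2-\big(f(Y_K)-f(0)\big)\Big|\le\frac{L\|Y_K\|^2}{2B}+\omega_K\|Y_K\|\le aL\|Y_K\|^2+\frac{\omega_K^2}{2aL}.$$
The output has the smallest score. Hence, for every grid point $K$,
$$\Delta(\widehat Y)\le\Delta(Y_K)+2aL\|Y_K\|^2+\frac{\max_{K'}\omega_{K'}^2}{aL}.$$
Since $a\le1/K$, Lemma C.2 implies
$$\mathbb E\,\Delta(\widehat Y)\le\frac{36LD^2}K+\frac{2K^2\nu^2}{LB}+\frac{J\nu^2}{aLB}.$$

Let $\kappa_B=(L^2D^2B/\nu^2)^{1/3}$, and choose the largest grid point $K\le\max\{1,\kappa_B\}$. Then $2K>\min\{\kappa_B,1/a\}$. It follows that $1/K\le2a+2/\kappa_B$ and $K^2\le1+\kappa_B^2$. Substitute these bounds and apply (12) with $B$ in place of $T$. **Q.E.D.**

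### C.3 Proof of Proposition 3.3

Both methods start at zero, and $\|X^\star\|_F^2\le nD^2$.

*SGD.* A step of length $\|\nabla f(X)\|_*/L$ along $s(\nabla f(X))$ decreases $f$ by at least $\|\nabla f(X)\|_*^2/(2L)$. Hence $\|\nabla f(X)\|_F^2\le\|\nabla f(X)\|_*^2\le2L\Delta(X)$. For a stepsize $\eta\le1/(2L)$, star-convexity therefore gives
$$\mathbb E\|X_{k+1}-X^\star\|_F^2\le\mathbb E\|X_k-X^\star\|_F^2-\eta\,\mathbb E\Delta(X_k)+\eta^2\nu^2/n.$$
The average expected error is at most $nD^2/(\eta T)+\eta\nu^2/n$. Take $\eta=\min\{1/(2L),\,nD/(\nu\sqrt T)\}$.

*Clipped directions.* The matrix $Z_k$ minimizes
$$Q_k(Z)=\sum_{i\le k}i\langle G_i,Z\rangle+\frac{\|Z\|_F^2}{2\eta}$$
over $\|Z\|\le D$. With $Z_0=0$, strong convexity gives
$$Q_k(Z_k)\ge Q_{k-1}(Z_{k-1})+\frac{\|Z_k-Z_{k-1}\|_F^2}{2\eta}+k\langle G_k,Z_k\rangle.$$
Summing and using $Q_T(Z_T)\le Q_T(X^\star)$, we obtain
$$\sum_kk\langle G_k,Z_k-X^\star\rangle\le\frac{nD^2}{2\eta}-\sum_k\frac{\|Z_k-Z_{k-1}\|_F^2}{2\eta}.$$

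Let $\zeta_k=G_k-\nabla f(X_k)$. The term $\langle\zeta_k,Z_{k-1}-X^\star\rangle$ has mean zero, and
$$-k\langle\zeta_k,Z_k-Z_{k-1}\rangle\le\frac{\eta k^2\|\zeta_k\|_F^2}2+\frac{\|Z_k-Z_{k-1}\|_F^2}{2\eta}.$$
Consequently,
$$\mathbb E\sum_kk\langle\nabla f(X_k),Z_k-X^\star\rangle\le\frac{nD^2}{2\eta}+\frac{\eta T^3\nu^2}{2n}=D\nu T^{3/2}.$$
Apply Lemma C.1 with $\|Z_k-X_k\|\le2D$ and $A_T\ge T^2/2$. **Q.E.D.**

## D Proof of the Distance-Free Lower Bound

**Lemma D.1 (Cost of a fast noiseless rate).** *Under the hypotheses of Theorem 4.2, for every $\nu>0$ there is a convex instance in $\mathcal P_n(L,0,\nu)$ on which the expected error is at least $\nu^2/(1024aLT)$.*

*Proof.* In this proof, set $\gamma=\nu/\sqrt{8T}$, $q=1/(2T)$, and $R=\gamma/(8aL)$. Since $a\le1/16$, we have $R\ge2\gamma/L$.

Let $\varphi(0)=0$, and let $\varphi'(t)$ equal $Lt$ clipped to $[-\gamma,\gamma]$. For $|t|\ge R/2$,
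$$\varphi(t)\ge\gamma|t|-\frac{\gamma^2}{2L}\ge\frac{\gamma R}4.$$
For $r\in\{0,R\}$, the function $f_r(X)=\varphi(\operatorname{tr}X/n-r)$ is convex and $L$-smooth, with minimum zero at $rI$.

With exact gradients of $f_R$, the expected error is at most $aLR^2$. By Markov's inequality,
$$\Pr\big(\operatorname{tr}X_{T+1}/n<R/2\big)\le\frac{4aLR}\gamma=\frac12.$$

Now give $f_0$ the oracle $\nabla f_R+(\xi/q)(\nabla f_0-\nabla f_R)$, where $\xi\sim\operatorname{Bernoulli}(q)$. It is unbiased, and $n$ times its Frobenius variance is at most $4\gamma^2/q=\nu^2$.

With probability at least $1/2$, all $T$ seeds vanish. This event is independent of the method's own randomness, and on it the method sees the exact gradients of $f_R$. Thus $f_0(X_{T+1})\ge\gamma R/4$ with probability at least $1/4$. The expected error is at least $\gamma R/16=\nu^2/(1024aLT)$. **Q.E.D.**

*Proof of Theorem 4.2.* Let $\mathcal R$ be the worst-case expected error on $\mathcal P_n(L,D,\nu)$. The condition on $\nu$ says that $\kappa\le1/a$, and
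$$\Psi_a(D,\nu)=LD^2\left(a+\frac1\kappa+\frac1{a\kappa^3}\right).$$
By Lemma D.1, the third term is at most $1024\,\mathcal R$.

If $\kappa\ge1$, the first term is at most the second. Corollary 3.2 applies and bounds the second by $500\,\mathcal R$. If $\kappa<1$, then $a\le1/16$ implies that the first two terms together are at most the third. In both cases, $\Psi_a(D,\nu)\le2048\,\mathcal R$. **Q.E.D.**
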